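# A Short Proof of Finite-Time Resilient Tracking of Time-Varying Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Usevitch and Panagou showed that their Multi-Source Resilient Propagation Algorithm lets followers track time-varying leaders exactly after finitely many steps. Their theorem assumes an $F$-local set of adversaries, a fixed digraph that is strongly $(2F+1)$-robust with respect to the leaders, and more synchronous communication steps per state update than there are followers. When inputs are bounded by $u_M$, it also assumes that the reference moves by at most $u_M-\epsilon$ per update, where $\epsilon>0$. We give a short, self-contained proof under the same assumptions. A standard counting argument delivers the reference to every normal follower. One triangle inequality then shows that each update lowers the tracking error by at least $\epsilon$ or makes it zero. The resulting bound on the settling time improves the original one, and it is attained.

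## I. Introduction

Resilient consensus asks a network to reach agreement although some unidentified agents act against it. The standard algorithms discard extreme values and keep the normal agents inside the convex hull of their initial states [1]. A moving leader can leave that hull, so tracking it calls for a different mechanism.

Usevitch and Panagou [2] provided one, the Multi-Source Resilient Propagation Algorithm (MS-RPA). Between state updates, the leaders announce their next state. A follower relays a value once $F+1$ of its in-neighbors have sent it, and steps toward that value at the next update. The main theorem of [2] gives exact tracking in finite time, even with bounded inputs and misbehaving leaders. Its proof first follows the announcement through a recursively defined sequence of layers. It then takes the spread of the normal states as a Lyapunov function and proves three separate claims about it, according to the size of the spread and the position of the next reference value.

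Two older lines of work supply our tools. The relay rule comes from the Certified Propagation Algorithm [3], [4], which was analyzed through graph robustness in [5]. Our Lemma 1 adapts the argument of Tseng, Vaidya and Bhandari [6, Theorem 2]: no wrong value is ever accepted, and each round informs at least one more agent. Estimating the norm of the error directly under a saturated one-step correction is a familiar device of discrete-time sliding mode control [7], [8]. Neither idea is ours.

Other work on resilient tracking concerns different protocols. It gives convergence while the reference is constant [9], or ultimately bounded error when the reference moves [10], [11]. The proof in [2] is the only earlier proof of the MS-RPA theorem that we know, although we have not examined the related dissertation [12].

This paper makes two contributions, both under the assumptions of [2]:

- We prove the tracking theorem one follower at a time, measuring its distance to the reference. The layers, the spread function and the three claims are all unnecessary, and no result of [2] or of any other paper is used.
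- We show that with bounded inputs the error vanishes after $\lceil e(t_0)/\epsilon\rceil$ updates, where $e(t_0)$ is the initial tracking error. This is smaller than the bound in [2], and a ramp reference attains it.

Section II fixes notation and Section III describes the model. Section IV contains the proofs, Section V gives two examples, and Section VI concludes.

## II. Notation and Preliminaries

Let $\mathcal D=(\mathcal V,\mathcal E)$ be a finite simple digraph, and let $\mathcal V_i=\{j:(j,i)\in\mathcal E\}$ be the set of in-neighbors of $i$. We write $\mathbb Z_+$ for the nonnegative integers and $[a]_+=\max(a,0)$. For an input bound $u_M>0$, put

$$
\operatorname{sat}(z)=\frac{u_M\,z}{\max(u_M,|z|)} .
$$

This map fixes $z$ when $|z|\le u_M$ and otherwise shortens it to length $u_M$. Hence

$$
|z-\operatorname{sat}(z)|=\big[\,|z|-u_M\big]_+ . \tag{1}
$$

When inputs are unbounded, $\operatorname{sat}$ stands for the identity map.

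### A. Resilient Consensus Preliminaries

**Definition 1 ([1]).** For $F\in\mathbb Z_+$, a set $S\subset\mathcal V$ is *$F$-local* if every agent outside $S$ has at most $F$ in-neighbors in $S$.

**Definition 2 ([13]).** The digraph $\mathcal D$ is *strongly $r$-robust with respect to* a nonempty set $S\subset\mathcal V$ if every nonempty $C\subseteq\mathcal V\setminus S$ has a member $i$ with $|\mathcal V_i\setminus C|\ge r$.

## III. Problem Formulation

We use the model of [2]. The agents are divided into leaders $\mathcal L$ and followers $S_f=\mathcal V\setminus\mathcal L$. An unknown set $\mathcal A\subset\mathcal V$, which may contain agents of both kinds, is *misbehaving*. These agents may change their states arbitrarily, and at each step may send any value, or none, to each out-neighbor separately. All other agents are *normal*. The set of normal followers is $S_f^{\mathcal N}=S_f\setminus\mathcal A$.

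Agents communicate synchronously at every integer time $t\ge t_0$, but update their states only every $\eta\ge1$ steps. Put $t_\tau=t_0+\tau\eta$. For $\tau\ge1$, *period $\tau$* consists of the steps $t_{\tau-1},\dots,t_\tau-1$.

Given a reference $f_r:\mathbb Z_+\to\mathbb R$, each normal leader has the state

$$
x_l(t)=f_r(\tau),\qquad t_\tau\le t<t_{\tau+1},\quad \tau\ge0 .
$$

Each normal follower starts from an arbitrary $x_i(t_0)\in\mathbb R$ and obeys

$$
x_i(t+1)=
\begin{cases}
x_i(t)+u_i(t) & \text{if $t$ is the last step of a period,}\\
x_i(t) & \text{otherwise.}
\end{cases} \tag{2}
$$

The *tracking error* is the largest distance from a normal follower to the common state of the normal leaders:

$$
e(t)=\max_{i\in S_f^{\mathcal N}}|x_i(t)-f_r(\tau)|,\qquad t_\tau\le t<t_{\tau+1},
$$

with $e=0$ if there are no normal followers. The error is constant on each period.

**Problem 1.** Show that $e(t)$ never increases and is zero from some finite time on, whatever the agents in $\mathcal A$ do.

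## IV. Main Results

We first restate the algorithm of [2] in terms of periods.

> **Algorithm 1: MS-RPA with parameter $F$.**
> Followers start with $u_i(t_0)=0$. At each step $t$ of period $\tau$:
>
> 1. Every leader broadcasts $f_r(\tau)$ to its out-neighbors.
> 2. If $t>t_{\tau-1}$ and follower $i$ received the same value $c$ from at least $F+1$ in-neighbors at step $t-1$, then $i$ *accepts* $c$. It sets $u_i(t)=\operatorname{sat}(c-x_i(t))$ and broadcasts $c$ at each of the steps $t,\dots,t_\tau-1$.
> 3. If $t>t_0$, a follower that accepts nothing at step $t$ keeps $u_i(t)=u_i(t-1)$.

As in the analysis in [2], periods are counted from $t_0$, and normal agents send no other messages. If several values qualify in step 2, any one of them may be chosen.

All our results use the following hypotheses from [2].

**Assumption 1.** The set $\mathcal A$ is $F$-local, $\mathcal D$ is strongly $(2F+1)$-robust with respect to $\mathcal L$, all normal agents run Algorithm 1 with parameter $F$, and $\eta>|S_f|$.

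The following lemma removes the network and the adversaries from the problem.

**Lemma 1.** *Under Assumption 1, for every $i\in S_f^{\mathcal N}$ and $\tau\ge1$,*

$$
x_i(t_\tau)=x_i(t_{\tau-1})+\operatorname{sat}\big(f_r(\tau)-x_i(t_{\tau-1})\big). \tag{3}
$$

*Proof.* We work within period $\tau$ and put $c=f_r(\tau)$.

No normal follower accepts a value other than $c$. Otherwise, consider the first step at which one does. At the preceding step, which lies in the same period, $F+1$ of its in-neighbors sent that value. One of them is normal, because $\mathcal A$ is $F$-local. But until then normal agents have sent only $c$, a contradiction.

Let $C(t)$ be the set of normal followers that have accepted nothing up to and including step $t$. Every normal agent outside $C(t)$ broadcasts $c$ at step $t$. If $C(t)$ is nonempty, one of its members has $2F+1$ in-neighbors outside $C(t)$. At least $F+1$ of these are normal, so that member accepts at step $t+1$, provided $t<t_\tau-1$. Thus $C(t)$ loses a member at every step until it is empty. It starts with at most $|S_f|\le\eta-1$ members, so it is empty at the last step of the period.

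Each normal follower $i$ therefore accepts $c$ at least once. Since $x_i$ is constant on the period, every acceptance sets $u_i$ to $\operatorname{sat}(c-x_i(t_{\tau-1}))$, and this input is kept at the later steps without an acceptance. Now (2) gives (3). ∎

The case of unbounded inputs, Theorem 1 of [2], follows at once.

**Theorem 1.** *Under Assumption 1 with unbounded inputs, $e(t)$ is nonincreasing on $t\ge t_0$, and $e(t)=0$ for all $t\ge t_0+\eta$.*

*Proof.* The error is constant on the first period, and (3) reads $x_i(t_\tau)=f_r(\tau)$ for all $\tau\ge1$. ∎

We now prove the main theorem, Theorem 2 of [2], with a smaller settling time.

**Theorem 2.** *Suppose that Assumption 1 holds, that the inputs are bounded by $u_M$, and that for some $\epsilon>0$,*

$$
|f_r(\tau+1)-f_r(\tau)|\le u_M-\epsilon\qquad\text{for all }\tau\in\mathbb Z_+ .
$$

*Then*

$$
e(t_\tau)\le\big[e(t_{\tau-1})-\epsilon\big]_+\qquad\text{for all }\tau\ge1. \tag{4}
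$$

*Consequently $e(t)$ is nonincreasing on $t\ge t_0$, and*

$$
e(t)=0\qquad\text{for all }\ t\ge t_0+\left\lceil \frac{e(t_0)}{\epsilon}\right\rceil\eta . \tag{5}
$$

*Proof.* Fix $i\in S_f^{\mathcal N}$ and $\tau\ge1$, and put $z=f_r(\tau)-x_i(t_{\tau-1})$. The triangle inequality through $f_r(\tau-1)$ gives $|z|\le e(t_{\tau-1})+u_M-\epsilon$. By (3) and (1),

$$
|f_r(\tau)-x_i(t_\tau)|=|z-\operatorname{sat}(z)|=\big[\,|z|-u_M\big]_+\le\big[e(t_{\tau-1})-\epsilon\big]_+ .
$$

Maximizing over $i$ gives (4). Since $e$ is nonnegative and constant on each period, it is nonincreasing. Iterating (4) gives $e(t_\tau)\le[e(t_0)-\tau\epsilon]_+$, and (5) follows. ∎

**Remark 1 (The bound in [2]).** Let $V(t)$ be the largest minus the smallest of the normal states, the leaders' state included. The settling bound in [2] is $T=\lceil V(t_0)/\epsilon\rceil+1$. Since $e(t_0)\le V(t_0)$, (5) implies that $e(t)=0$ for all $t\ge t_0+T\eta$, with at least one update to spare.

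The printed statement in [2] writes the threshold as $\tau_0+T$ and the initial spread as $V(\tau_0\eta)$, without defining $\tau_0$. Its proof concludes at time $t_0+T\eta$, so $T$ counts state updates. It cannot count communication steps, since no normal state changes before $t_0+\eta$. If $\tau_0$ is read as an arbitrary update index, iterating (4) from $\tau_0$ gives the corresponding bound with $V(t_{\tau_0})$.

**Remark 2 (Why the proof is shorter).** The spread $V$ depends on the two extreme states, whose motions have to be compared case by case. Its monotonicity also does not by itself imply that of $e$, because the leaders' state can shift within the range of the normal states. Working with $e$ avoids both difficulties. The order of $\mathbb R$ plays no role in the states, so Lemma 1 and Theorems 1 and 2 hold verbatim in any real normed space, with $|\cdot|$ read as the norm.

## V. Examples

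Two exact calculations show that the bounds above cannot be improved in general.

**Example 1 (The settling time is attained).** Take any network that satisfies Assumption 1 and has a normal follower. Let $0<\epsilon\le u_M$ and $f_r(\tau)=\tau(u_M-\epsilon)$, and start every normal follower at $-d$, where $d>0$. By (3), the lag $d_\tau=f_r(\tau)-x_i(t_\tau)$ satisfies $d_0=d$ and $d_\tau=[d_{\tau-1}-\epsilon]_+$. Hence $e(t_\tau)=[d-\tau\epsilon]_+$, and the error first vanishes exactly at the time in (5).

**Example 2 (The condition on $\eta$ cannot be relaxed).** Take leaders $l_1,\dots,l_{2F+1}$ and followers $1,\dots,m$. The in-neighbors of follower $1$ are all the leaders. Those of follower $k\ge2$ are $l_1,\dots,l_{2F}$ and follower $k-1$. In any nonempty set of followers, the one of least index has all $2F+1$ of its in-neighbors outside the set. The digraph is therefore strongly $(2F+1)$-robust with respect to the leaders.

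Let $\mathcal A=\{l_1,\dots,l_F\}$, and let these agents stay silent. Follower $k\ge2$ hears only $F$ agents until follower $k-1$ begins to broadcast. By induction, follower $k$ cannot accept in period $\tau$ before step $t_{\tau-1}+k$. If $\eta\le m=|S_f|$, follower $m$ never accepts and never moves. It then fails to track even a constant reference different from its initial state.

## VI. Conclusion

Under the hypotheses of Usevitch and Panagou, the MS-RPA reduces to one saturated step toward the next reference value per period. Their finite-time tracking theorem follows from this reduction and the triangle inequality. The same estimate shows directly that the tracking error is monotone and gives the worst-case settling time.
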